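# A SHORT PROOF OF THE BORWEIN–LEWIS FORMULA FOR ENTROPY-LIKE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Borwein and Lewis on minimizing an integral with closed, strictly convex integrand over the nonnegative integrable functions on a finite measure space, subject to finitely many bounded moment constraints. The theorem expresses the minimizer through a dual optimum, provided the associated combination of moment functions stays uniformly below the asymptotic slope of the integrand. The proof uses one scalar lemma and one inequality. It quotes no theorem of convex analysis and does not differentiate the dual objective. The same inequality gives the Borwein–Lewis attainment criterion for Lipschitz moment functions on a compact interval, under a weaker growth condition.

**Key words.** convex programming, duality, entropy, moment problem, primal attainment

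**AMS subject classifications.** primary 90C25; secondary 49N15, 94A17

## 1. Introduction

Moment problems in spectral estimation and constrained approximation lead to programs of the form

$$\text{(EP)}\qquad \inf\ I(x):=\int_T f(x(t))\,dt\quad\text{subject to}\quad Ax=b,\quad x\in L_1(T).$$

Throughout, $(T,dt)$ is a finite, nonnull measure space, and $f:\mathbb R\to(-\infty,\infty]$ is closed, proper, convex, and equal to $\infty$ on $(-\infty,0)$. Thus $f$ incorporates the constraint $x\ge0$; it is the function $\phi_+$ of [Borwein and Lewis, 1991]. The constraints are given by $b\in\mathbb R^n$ and $(Ax)_i=\int_T a_ix\,dt$, with $a_1,\dots,a_n\in L_\infty(T)$. Write

$$A^T\lambda=\sum_{i=1}^n\lambda_ia_i,\qquad g(y)=\sup_{x\ge0}\{xy-f(x)\},\qquad d=\lim_{x\to\infty}\frac{f(x)}x\in(-\infty,\infty].$$

The dual problem is

$$\text{(DEP)}\qquad \sup\ D(\lambda):=b^T\lambda-\int_T g\big((A^T\lambda)(t)\big)\,dt\quad\text{subject to}\quad\lambda\in\mathbb R^n.$$

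Both $f$ and $g$ are lower semicontinuous and have affine minorants, so the integrals are well defined in $(-\infty,\infty]$.

The main result of [Borwein and Lewis, 1991], their Theorem 4.8, is the following. Suppose a constraint qualification holds, $f$ is strictly convex on its domain, and $\bar\lambda$ is dual optimal with $\operatorname{ess\,sup}A^T\bar\lambda<d$. Then (EP) has the unique solution

$$\bar x(t)=g'\big((A^T\bar\lambda)(t)\big).\tag{1.1}$$

Their proof applies a subdifferential chain rule to obtain an element of $L_\infty^*$, decomposes it by [Rockafellar, 1971], and shows that its singular part is zero.

The simplest earlier proof known to us differentiates $D$ under the integral sign. Borwein and Lewis mention this alternative and refer for it to [Ben-Tal, Borwein, and Teboulle, 1992], which we cite on their authority. A recent derivation for smooth, finite $g$ appears in [Lindstrom, §2, 2022]. Directional derivatives of the dual objective are used in a much wider setting in [Csiszár and Matúš, 2012], and [Zălinescu, 2017] treats the optimality of a candidate already known to be feasible. Written out in full, the differentiation argument has five steps:

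1. Identify the interior of $\operatorname{dom}g$ [Rockafellar, Cor. 13.3.4, 1970].
2. Deduce smoothness of $g$ from strict convexity of $f$ [Rockafellar, Thm. 26.3, 1970].
3. Justify differentiation under the integral, and set $\nabla D(\bar\lambda)=0$.
4. Pass from $g'$ back to $f$, using $f^{**}=f$ [Rockafellar, Thm. 23.5, 1970], and apply weak duality.
5. Prove that $I$ is strictly convex, to obtain uniqueness.

We start instead from the maximizer $u(y)$ of $xy-f(x)$. Steps 4 and 5 then reduce to the definition of $u$. Steps 1 and 2 are replaced by a few lines showing that $u$ exists and is continuous. Step 3 is replaced by a comparison of two values of $D$. The identity $u=g'$ falls out along the way, and the main theorem needs it only to put the answer in the form (1.1).

The devices involved are classical. The optimality of a feasible minimizer of the Lagrangian is the principle of [Everett, 1963]. The scalar lemma is an envelope argument of the kind in [Danskin, 1966]. Moving the multiplier along the constraint residual is Uzawa's step [Arrow, Hurwicz, and Uzawa, 1958], and the passage to the limit is the trick of [Minty, 1962]. Our proof rests on the same first-order idea as the differentiation argument, and neither needs a constraint qualification once $\bar\lambda$ is given. The simplification lies in removing the supporting theory, and in using an inequality that remains valid on the boundary of the dual domain.

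The whole proof is in §3, which can be read on its own. For completeness, §2 proves that the constraint qualification provides a dual optimum. In §4 the boundary case of the inequality yields the a priori criterion of [Borwein and Lewis, Thm. 5.5, 1991].

## 2. Duality

This section is not used in the proof of the main theorem. It establishes the duality assertion of [Borwein and Lewis, Cor. 2.6, 1991] by the standard value function argument. The constraint qualification and its reduction to a relative interior condition come from [Borwein and Lewis, 1992]. The last step of the proof is a scalar case of the interchange theorem of [Rockafellar, 1968].

We use two finite-dimensional facts [Rockafellar, Cor. 11.6.2, Thms. 7.2 and 23.4, 1970].

(a) If a point $b$ of a convex set $K\subset\mathbb R^n$ is not in $\operatorname{ri}K$, then some linear function is nonnegative and not identically zero on $K-b$.

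(b) If a convex function $V:\mathbb R^n\to[-\infty,\infty]$ is finite at $b\in\operatorname{ri}(\operatorname{dom}V)$, then it has a subgradient at $b$.

**THEOREM 2.1.** *Pose* (EP) *in $L_p(T)$, where $1\le p\le\infty$, with each $a_i\in L_q(T)$ and $1/p+1/q=1$. Let $C=\{x\in L_p\mid I(x)<\infty\}$, and assume*

(CQ) *there is $\hat x\in C$ with $A\hat x=b$ for which the $\sigma(L_p,L_q)$-closed cone generated by $C-\hat x$ is a subspace.*

*Then* (EP) *and* (DEP) *have the same value, and* (DEP) *attains it.*

*Proof.* The function $V(w)=\inf\{I(x)\mid Ax=w\}$ is convex, with domain $AC$. Integrating $f(x)+g(y)\ge xy$ shows that $D(\lambda)\le V(b)$ for all $\lambda$, so we may assume $V(b)$ is finite.

If $v^TA(x-\hat x)\ge0$ for all $x\in C$, then the continuous functional $v^TA$ is nonnegative on the subspace in (CQ), and so vanishes there. Hence $b\in\operatorname{ri}AC$ by (a), and $V$ has a subgradient $\bar\lambda$ at $b$ by (b). With $y=A^T\bar\lambda$, this gives

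$$\int_T\big(xy-f(x)\big)\,dt\le b^T\bar\lambda-V(b)\qquad\text{for all }x\in C.\tag{2.2}$$

Choose a sequence $(\xi_j,f(\xi_j))$ dense in the graph of $f$ over $\operatorname{dom}f$. Let $x_k(t)$ be the first of $\xi_1,\dots,\xi_k$ that maximizes $\xi_jy(t)-f(\xi_j)$ over $j\le k$. Each $x_k$ is a simple function in $C$, and the integrable functions $x_ky-f(x_k)$ increase to $g(y)$. Monotone convergence in (2.2) gives $D(\bar\lambda)\ge V(b)$. □

## 3. Primal solutions

From now on $p=1$, and $f$ is strictly convex on its domain. We first solve the pointwise problem.

**LEMMA 3.1.** *For each $y<d$, the function $x\mapsto xy-f(x)$ has exactly one maximizer $u(y)$. On $(-\infty,d)$ the function $u$ is nonnegative, nondecreasing, and continuous, and $g'=u$.*

*Proof.* The function to be maximized is upper semicontinuous and is finite somewhere. It equals $-\infty$ for $x<0$, and it tends to $-\infty$ as $x\to\infty$ because $y<d$. So it has a maximizer $u(y)\ge0$, which is unique by strict convexity. Since $g(z)\ge zu(y)-f(u(y))$, with equality at $z=y$, we have

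$$g(z)\ge g(y)+u(y)(z-y)\qquad(y<d,\ z\in\mathbb R).\tag{3.2}$$

When $z<d$ we may also exchange $y$ and $z$, so

$$u(y)(z-y)\le g(z)-g(y)\le u(z)(z-y).\tag{3.3}$$

Thus $u$ is nondecreasing, and has finite one-sided limits at $y$. Let $\ell$ be either of them, and let $z\to y$ from that side in

$$zu(z)-f(u(z))\ge zu(y)-f(u(y)).$$

Lower semicontinuity of $f$ gives $y\ell-f(\ell)\ge g(y)$, so $\ell=u(y)$ by uniqueness. Hence $u$ is continuous, and (3.3) gives $g'=u$. □

Define

$$\Lambda=\{\lambda\in\mathbb R^n\mid\operatorname{ess\,sup}A^T\lambda<d\},\qquad x_\lambda=u(A^T\lambda)\quad(\lambda\in\Lambda).$$

For $\lambda\in\Lambda$, the values of $A^T\lambda$ lie almost everywhere in a compact subinterval of $(-\infty,d)$. Therefore $x_\lambda\in L_\infty(T)$ and $D(\lambda)$ is finite.

**LEMMA 3.4.** *If $\bar\lambda$ is dual optimal, then*

$$(\lambda-\bar\lambda)^T(b-Ax_\lambda)\le0\qquad\text{for all }\lambda\in\Lambda.$$

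*Proof.* Put $y=(A^T\lambda)(t)$ and $z=(A^T\bar\lambda)(t)$ in (3.2) and integrate. The result is $(\lambda-\bar\lambda)^T(b-Ax_\lambda)\le D(\lambda)-D(\bar\lambda)\le0$. □

The next theorem contains [Borwein and Lewis, Thm. 4.8, 1991]. It does not assume (CQ), smoothness of $f$, or independence of the $a_i$, and $\operatorname{dom}f$ may be bounded.

**THEOREM 3.5.** *In the setting of §1, let $f$ be strictly convex on its domain, and let $\bar\lambda$ be dual optimal with $\operatorname{ess\,sup}A^T\bar\lambda<d$. Then $\bar x=g'(A^T\bar\lambda)$ is the unique optimal solution of* (EP), *and $I(\bar x)=D(\bar\lambda)$.*

*Proof.* By Lemma 3.1, $\bar x=x_{\bar\lambda}$. Let $r=b-A\bar x$, and take $\lambda=\bar\lambda+sr$. For all small $s\ge0$, the values of $A^T\lambda$ lie almost everywhere in one compact subinterval of $(-\infty,d)$, on which $u$ is uniformly continuous. Hence $x_\lambda\to\bar x$ in $L_\infty$ as $s\downarrow0$. For small $s>0$, Lemma 3.4 gives $r^T(b-Ax_\lambda)\le0$, and in the limit $r^Tr\le0$. So $A\bar x=b$.

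Now let $x\in L_1(T)$ satisfy $Ax=b$, and write $y=A^T\bar\lambda$. Since $b^T\bar\lambda=\int_Txy\,dt$,

$$I(x)-D(\bar\lambda)=\int_T\Big(g(y)-\big[xy-f(x)\big]\Big)\,dt.$$

By the definition of $u$, the integrand is nonnegative and vanishes exactly where $x(t)=u(y(t))$. Thus $I(x)\ge D(\bar\lambda)$, with equality if and only if $x=\bar x$ almost everywhere. □

Since $\bar x$ is bounded, it is also the unique solution when the same problem is posed in any $L_p(T)$.

## 4. Special cases

If $d=\infty$, the hypothesis $\bar\lambda\in\Lambda$ holds automatically. For $d<\infty$ and Lipschitz $a_i$ on a compact interval, [Borwein and Lewis, Thm. 5.5, 1991] obtains it from $\Lambda\ne\emptyset$ and the condition

$$c:=\lim_{y\uparrow d}(d-y)g'(y)>0.$$

This condition implies $g(d)=\infty$. Indeed, it makes $g'(y)$ exceed a positive multiple of $1/(d-y)$ near $d$, and $g$ is nondecreasing on $\mathbb R$. We show that $g(d)=\infty$ is enough.

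The idea of contradicting integrability is due to Borwein and Lewis. Here Lemma 3.4 supplies the integral bound, in place of their decomposition in $L_\infty^*$. Related integrability conditions appear in [Borwein and Lewis, 1993], and we claim no priority for the weaker hypothesis.

**THEOREM 4.1.** *Let $T=[\alpha,\beta]$ with Lebesgue measure, let each $a_i$ be Lipschitz, and let $f$ be strictly convex on its domain. Suppose that $\Lambda\ne\emptyset$, and that either $d=\infty$, or $d<\infty$ and $g(d)=\infty$. Then every dual optimal $\bar\lambda$ lies in $\Lambda$, and so gives the unique solution of* (EP) *by* (1.1). *Under* (CQ), *such a $\bar\lambda$ exists.*

*Proof.* By Theorems 2.1 and 3.5, we need only show that $\bar\lambda\in\Lambda$ when $d<\infty$. Choose $\mu\in\Lambda$ and $\eta>0$ with $A^T\mu\le d-2\eta$ on $T$. Put $y=A^T\bar\lambda$ and $h=A^T\mu-y$. Since $D(\bar\lambda)\ge D(\mu)>-\infty$ and $g=\infty$ on $[d,\infty)$, we have $y<d$ almost everywhere. By continuity, $y\le d$ everywhere.

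For $0<s\le1$, the point $\bar\lambda+s(\mu-\bar\lambda)$ therefore lies in $\Lambda$. With $z_s=u(y+sh)$, Lemma 3.4 gives

$$\int_Thz_s\,dt\ge b^T(\mu-\bar\lambda).$$

Wherever $h+\eta>0$, both $y$ and $y+h$ are below $d-\eta$, so $z_s\le u(d-\eta)$. Hence $(h+\eta)z_s\le|h+\eta|\,u(d-\eta)$ on all of $T$. Integrating, we obtain a bound independent of $s$:

$$\eta\int_Tz_s\,dt\le u(d-\eta)\int_T|h+\eta|\,dt-b^T(\mu-\bar\lambda).\tag{4.2}$$

Suppose $y(t_0)=d$ for some $t_0\in T$. Let $K>0$ bound both $|h|$ and the Lipschitz constant of $y$, so that

$$y(t)+sh(t)\ge d-Ks-K|t-t_0|.$$

The set $T$ contains an interval of length $\delta=(\beta-\alpha)/2$ with endpoint $t_0$. Since $u=g'$ is nonnegative and nondecreasing,

$$\int_Tz_s\,dt\ge\int_0^\delta u(d-Ks-K\tau)\,d\tau=\frac{g(d-Ks)-g(d-Ks-K\delta)}K.$$

As $s\downarrow0$, we have $g(d-Ks)\to\infty$ by lower semicontinuity, while $g(d-Ks-K\delta)$ has a finite limit. This contradicts (4.2). So $y<d$ throughout the compact set $T$, and $\bar\lambda\in\Lambda$. □

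We close with two integrands, the second of which separates the two growth conditions.

*Examples* 4.3.

(i) For the Burg entropy, $f(x)=-\log x$ for $x>0$, we have $d=0$, $u(y)=-1/y$, $g(0)=\infty$, and $c=1$. Both conditions hold.

(ii) Let $f(x)=-\log\log(e+x)$ for $x\ge0$. The derivative $f'(x)=-1/\big((e+x)\log(e+x)\big)$ increases strictly to $0$, so $f$ is strictly convex and $d=0$. Also $g(0)=\sup(-f)=\infty$. Since $u(f'(x))=x$ for $x>0$,

$$c=\lim_{x\to\infty}\frac{x}{(e+x)\log(e+x)}=0.$$

This integrand satisfies the growth condition of Theorem 4.1, but not the condition $c>0$.
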